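# The Price of Approximate Invariance in Piecewise Stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a user's interests change, most items keep roughly their old value, and a recommender should not have to learn them again. Wu, Wang, Li and Wang (WWW 2019) modeled this in linear bandits by calling an arm *change-invariant* if its mean reward moves by at most a tolerance $\Delta$. Their analysis needs $\Delta=\tilde O(\sqrt d/T)$ and pays $2\Delta T$ for it. We determine how large the tolerance can be and what it costs.

Consider an oblivious environment in dimension $d$, with $\Gamma$ stationary periods, unit Gaussian noise and horizon $T\ge d^2\Gamma$. For fixed pools of unrestricted size, in which at most two arms move by more than $\Delta$ between any two periods, the minimax regret is
$$\tilde\Theta\Big(d\sqrt T+\min\big\{\sqrt{d\Gamma T}+\sqrt{d\Delta}\,\Gamma^{1/4}T^{3/4},\ d\sqrt{\Gamma T}\big\}\Big).$$
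We also give the rate for every pool size $n\ge d$ and every bound $s\ge2$ on the number of exceptional arms. A $\sqrt\Delta\,T^{3/4}$ regime appears even with two candidates per round, when items turn over. In neither setting can the tolerance be charged additively. The lower bounds hold even if the change points are revealed. The matching learners know the problem parameters and are not computationally efficient.

**KEYWORDS:** Non-stationary bandits; change-invariant arms; regret lower bounds

## 1 INTRODUCTION

A recommender that discards its model after every shift in user interest wastes much of what it knows. A shift usually concerns a few items, and the others are worth about as much as before. Wu et al. [22] brought this observation into linear contextual bandits. In their model the reward parameter is piecewise constant, and an arm is change-invariant between two periods if its mean rewards in them differ by at most $\Delta$ (their $\Delta_L$). Their algorithm, DenBand, reuses old models on such arms.

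The tolerance makes the model plausible, since a change is rarely exactly orthogonal to an item's features. However, the analysis in [22] allows only $\Delta=\tilde O(\sqrt d/T)$, and accounts for it by adding $2\Delta T$ to the regret. For periods of equal length the stated bound is $\tilde O(d\sqrt{\Gamma T})$, which restarting at the change points also achieves. This leaves open how much approximate invariance is worth.

In this work, we answer this question when change-sensitive arms are rare. If there were none, an additive charge of $O(\Delta T)$ would be correct. Once there are a few, it is not. In high dimension a parameter can raise the reward of one arm a great deal while moving all other arms only slightly. The tolerance therefore multiplies the number of places where a large change can hide.

We prove matching lower and upper bounds in two settings.

- **A fixed pool.** Suppose the pool may be exponentially large and at most two arms are sensitive between any two periods. Let $\Gamma\ge d$. Up to logarithms, the tolerance is free when $\Delta\le\sqrt{\Gamma/T}$, and invariance is worthless when $\Delta\ge d\sqrt{\Gamma/T}$. In between, the minimax regret is $\sqrt{d\Delta}\,\Gamma^{1/4}T^{3/4}$.
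- **Two candidates per round.** Suppose that, for any two periods, only a $2/\Gamma$ fraction of the rounds offer a sensitive arm. Up to logarithms, the tolerance then adds $\min\{\sqrt d\,\Delta T,\ \Delta^{1/2}(d\Gamma)^{1/4}T^{3/4},\ \sqrt{d\Gamma T}\}$ to the stationary regret $\sqrt{dT}$.

In both settings the $T^{3/4}$ term is the geometric mean of the additive charge $\Delta T$ and the regret of restarting.

## 2 RELATED WORK

Piecewise stationary bandits are well understood when a change may affect every arm [3, 9]. For linear bandits on a fixed pool, Wei and Luo [21] obtain regret $\tilde O(d\sqrt{\Gamma T})$ without knowing $\Gamma$. This matches the stationary lower bound [6] applied to each period.

Some recent works exploit invariance, as [22] does. Lazzaretto et al. [15] assume that the parameter is exactly constant on a subspace, which they learn from offline data. Levy et al. [16] divide unrelated arms into known classes with separate change budgets. Neither model has a tolerance. Hu et al. [11] treat drift as misspecification, at a cost of $\sqrt d$ times its size per round for general action sets. To our knowledge, no earlier regret lower bound captures the interaction between a tolerance and rare large changes.

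The closest lower bounds concern misspecification. Du et al. [7] and Lattimore et al. [14] use nearly orthogonal arms to show that errors can be amplified by $\sqrt d$, and we borrow this geometry. They round small rewards to zero, so a wrong arm reveals almost nothing. Our rewards are exactly linear, so every pull carries information, and we must bound how quickly it accumulates. For two candidates, misspecification alone is amplified only by a constant [8].

The usual lower bounds for large pools use product constructions [6, 17], in which a change moves many arms substantially. We instead need a pool with a single good arm that resists adaptive queries. The power of such queries is studied in [18]. Our proof combines the truncation method of information-spectrum theory [10] with uniform convergence.

The upper bounds use exponential weights with linear estimates [2, 4], Alon's rank bound [1], and the Gaussian smoothing of PAC-Bayes margin bounds [13]. Our reference lists combine the greedy forests of Nagamochi and Ibaraki [19] with online ridge leverage scores [5].

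## 3 METHODOLOGY

We first specify the environments, then describe the hard instances and the learners, and finally state the regret bounds. Proofs are in the Appendix.

### 3.1 Problem Setups

In round $t\le T$ the learner sees a finite nonempty set $\mathcal A_t$ in the unit ball of $\mathbb R^d$ and selects $x_t\in\mathcal A_t$. The horizon consists of at most $\Gamma$ consecutive periods, and $j(t)$ is the period containing $t$. The reward $r_t$ is $x_t^\top\theta_{j(t)}$ plus independent $N(0,1)$ noise, where $\|\theta_j\|\le1$. The candidate sets, periods and parameters are fixed in advance. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta_{j(t)}-x_t^\top\theta_{j(t)}\Big).$$

Following [22], an arm $x$ is *change-sensitive* between periods $i$ and $j$ if $|x^\top(\theta_i-\theta_j)|>\Delta$, and *change-invariant* otherwise. We drop the detectability assumption of [22] and instead limit how common sensitive arms are.

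- **Pool class $\mathcal P(n,s,\Delta)$.** Every $\mathcal A_t$ equals one pool $\mathcal A$ of at most $n$ arms. Between any two periods, at most $s$ arms are sensitive.
- **Menu class $\mathcal M(K,q,\Delta)$.** Every $\mathcal A_t$ has at most $K$ arms. For any two periods, at most $qT$ of the $T$ rounds offer an arm that is sensitive between them.

We write $R^*(\cdot)$ for the minimax regret over a class. The learner knows $T,\Gamma,d$ and the class parameters.

Throughout, $d\ge2$, $\Gamma\ge2$, $T\ge d^2\Gamma$ and $\Delta\ge0$. Put $S=\lfloor T/\Gamma\rfloor$, so that $S\ge d^2$ and $S\ge T/(2\Gamma)$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\ln T$.

### 3.2 Hard Environments and Matching Ensembles

**Hidden Codeword.** The hard pool consists of $m$ nearly orthogonal vectors. In each period, the parameter is $g$ times one of them, chosen at random. Finding that arm takes about $d\ln m/g^2$ rounds, so we can take $g\approx\sqrt{d\ln m/S}$. The other arms move by about $g\sqrt{\ln m/d}\approx\ln m/\sqrt S$. A tolerance $\Delta$ thus lets each change hide about $\Delta\sqrt S$ nats.

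**Item Turnover.** In the hard menu environment, each period has its own random orthonormal items, arranged in $b$ menus. One item in each menu receives reward $g$. Items of other periods move by only about $g\sqrt{b/d}$. Balancing this quantity against $\Delta$ determines $b$.

**Weighted Ensemble.** Both learners use the following procedure on a set of at most $N$ rounds. A *policy* $\pi$ recommends an arm $\pi_t\in\mathcal A_t$ as a function of the candidate sets seen so far. The inputs are a prior $\mu$ on policies, a budget $H>0$, and a bound $\kappa$ on $\dim\operatorname{span}\mathcal A_t$. Set $\eta=\sqrt{H/(8\kappa N)}$ and $\gamma=\eta\kappa$. If $\gamma>1/2$, play arbitrarily. Otherwise, in each round:

1. Reweight $\mu$ by $\exp(\eta\sum_{\tau<t}\pi_\tau^\top\hat\theta_\tau)$, summing over the procedure's earlier rounds. Let $w_t$ be the resulting distribution of $\pi_t$.
2. Take a distribution $\omega_t$ on $\mathcal A_t$ with $x^\top(\mathbb E_{y\sim\omega_t}yy^\top)^+x\le\kappa$ for all $x\in\mathcal A_t$. It exists by the Kiefer–Wolfowitz theorem [12].
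3. Draw $x_t$ from $p_t=(1-\gamma)w_t+\gamma\omega_t$. Set $\Sigma_t=\mathbb E_{x\sim p_t}xx^\top$ and $\hat\theta_t=\Sigma_t^+x_tr_t$.

**Volatile Arms.** For a pool $\mathcal A$ and a threshold $g>\Delta$, call $x\in\mathcal A$ *volatile* if some $v\in\mathbb R^d$ satisfies $x^\top v>g$, while $|y^\top v|\le\Delta$ for all but at most $s$ arms $y\in\mathcal A$. The set $V_g$ of volatile arms can be computed before any reward is observed. The pool learner tracks these arms and represents all the others by one default arm.

**Reference Lists.** The menu learner stores past candidates in short lists and expresses new candidates in terms of them. Some list contains few sensitive arms. The learner describes the large moves of that list's arms explicitly, and handles their small moves with a Gaussian prior. Appendix 5.3 gives the full specification.

### 3.3 Regret Analysis

**Theorem 1 (Fixed pools).** *Let $n\ge d$ and $s\ge2$, and put*
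$$D=\min\{d,\ln n\},\qquad h=\min\big\{D,\ \ln s+\Delta\sqrt{T/\Gamma}\big\}.$$
*Then*
$$c\sqrt{\frac{dT(D+\Gamma h)}{\ln d}}\ \le\ R^*\big(\mathcal P(n,s,\Delta)\big)\ \le\ C\sqrt{dT(D+\Gamma h)\ln T}.$$
*The factor $\ln d$ can be omitted when $h\ge C\ln d$. The lower bound holds even if the learner knows the change points.*

The pool must be learned once, at a cost of $D$ nats, and each change costs $h$ more. The next two lemmas establish the two sides of this statement.

**Lemma 1 (A code that resists adaptive search).** *There is an absolute constant $C_0\ge1$ with the following property. If $C_0\ln d\le\ln m\le d/256$, there are $z_1,\dots,z_m\in\mathbb R^d$ such that:*

1. *$1/4\le\|z_i\|^2\le1$ for all $i$, and $|z_i^\top z_k|\le2\sqrt{\ln m/d}\le1/8$ for $i\ne k$.*
2. *Let $I$ be uniform on $[m]$, and let $Ng^2\le(d\ln m)/4$. A procedure makes $N$ adaptive queries $u$ in the unit ball, observing $g\,u^\top z_I+N(0,1)$ for each. Then it identifies $I$ with probability at most $1/2$.*

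Fano's inequality does not immediately give part 2. The learner knows the code, so it can query directions in which the remaining plausible codewords are unusually spread out. We show that one random code behaves like a Gaussian prior against all query strategies at once.

**Lemma 2 (Few arms are volatile).** *If $0<\epsilon\le1/4$, $g>0$ and $\Delta\le\epsilon g$, then every finite pool satisfies $|V_g|\le(4s-2)\,d^{\lceil12d\epsilon^2\rceil}$.*

The ensemble has the following standard guarantee, which we prove in the form needed here.

**Lemma 3 (Ensemble bound).** *Run the ensemble on at most $N$ rounds, selected using only the candidate sets. Let $\nu$ be a distribution on policies, possibly depending on the environment, with $\mathrm{KL}(\nu\|\mu)\le H$. Then, summing over those rounds,*
$$\mathbb E\sum_t\big(\mathbb E_{\pi\sim\nu}\,\pi_t^\top\theta_{j(t)}-x_t^\top\theta_{j(t)}\big)\le6\sqrt{\kappa NH}.$$

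By Theorem 1, the tolerance matters on a fixed pool, beyond logarithms, only if the pool is very large. When items turn over, two candidates per round are enough.

**Theorem 2 (Changing menus).** *Let $2\le K\le d$ and $2/\Gamma\le q\le1$, and put*
$$\Psi=\min\big\{\sqrt d\,\Delta T,\ \ \Delta^{1/2}(Kd\Gamma)^{1/4}T^{3/4}\big\}.$$
*Then*
$$c\Big(\sqrt{dT}+\min\Big\{\frac{\Psi}{\sqrt{\ln T}},\sqrt{d\Gamma T}\Big\}\Big)\le R^*\big(\mathcal M(K,q,\Delta)\big)\le C\Big(\sqrt{KdT(1+q\Gamma)}+\Psi\Big)\ln^2T.$$
*The lower bound holds even if the learner knows the change points and all candidate sets in advance.*

These bounds match up to logarithms, including in $K$, whenever $\sqrt{KdT(1+q\Gamma)}\le\Psi\le\sqrt{d\Gamma T}$. Two special cases show what the theorems mean for the analysis in [22].

**Case 1: a large pool.** Let $n\ge e^d$, $s=2$ and $\Gamma\ge d$. Up to logarithms, Theorem 1 gives:

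| Tolerance | Minimax regret |
|---|---|
| $\Delta\le\sqrt{\Gamma/T}$ | $\sqrt{d\Gamma T}$ |
| $\sqrt{\Gamma/T}\le\Delta\le d\sqrt{\Gamma/T}$ | $\sqrt{d\Delta}\,\Gamma^{1/4}T^{3/4}$ |
| $\Delta\ge d\sqrt{\Gamma/T}$ | $d\sqrt{\Gamma T}$ |

On this class the bound $d\sqrt{\Gamma T}$ can therefore be improved by a factor $\sqrt d$ while the tolerance is raised to $\sqrt{\Gamma/T}$. Neither improvement can go further. At $\Delta=\sqrt{d\Gamma/T}$, adding $\Delta T$ to the regret under exact invariance would give $\sqrt{d\Gamma T}$. The true rate is $d^{3/4}\sqrt{\Gamma T}$.

**Case 2: two candidates.** Let $K=2$ and $q=2/\Gamma$. The class $\mathcal M(2,1,0)$ contains every two-candidate environment, so Theorem 2 also gives the upper bound $\tilde O(\sqrt{d\Gamma T})$. Hence
$$R^*=\tilde\Theta\Big(\sqrt{dT}+\min\big\{\sqrt d\,\Delta T,\ \Delta^{1/2}(d\Gamma)^{1/4}T^{3/4},\ \sqrt{d\Gamma T}\big\}\Big).$$
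Take $\Gamma\ge d^2$ and $\Delta=\sqrt{d/T}$. With the sensitive arms but no tolerance, the regret is $\tilde O(\sqrt{dT})$. With the tolerance but no sensitive arms, it is again $\tilde O(\sqrt{dT})$: apply Lemma 3 to the greedy policies of a $1/T$-net of parameters, one of which loses at most $2\Delta+2/T$ per round. With both, the regret is $\tilde\Theta(d\sqrt T)$.

## 4 CONCLUSIONS & FUTURE WORK

We determined, up to logarithms, the cost of approximate invariance for fixed pools and for two-candidate menus with $q=2/\Gamma$. A tolerance lets rare large changes hide, so its cost can far exceed $\Delta T$ even when all change points are known.

Several questions remain. Our learners are inefficient and need $\Gamma$, $\Delta$, and $s$ or $q$. The bounds of Theorem 2 need not match outside the ranges identified above. Our upper bounds use invariance between all pairs of periods, so they exclude small moves that accumulate. Finally, requiring every sensitive arm to move by a constant, a strong form of the detectability assumption in [22], may lower the rates.

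## 5 APPENDIX

### 5.1 Proofs of the Lemmas

**Proof of Lemma 1.** Draw the $z_i$ independently from $P=N(0,\mathbf I/(2d))$.

*Choosing the code.* A $\chi^2_d$ variable leaves $[d/2,2d]$ with probability at most $2e^{-d/16}\le2m^{-16}$. Given $z_i$ with $\|z_i\|\le1$, the product $z_i^\top z_k$ is centered Gaussian with variance at most $1/(2d)$. Its absolute value exceeds $2\sqrt{\ln m/d}$ with probability at most $2m^{-4}$. So part 1 fails with probability at most $2m^{-15}+m^{-2}<1/2$.

Let $\mathcal Q$ consist of the sets $\{z:Q(z)>0\}$, where $Q$ is a polynomial of degree at most two. Its VC dimension is at most $\binom{d+2}2\le3d^2$. Let $P_m$ be the empirical distribution of the $z_i$. For a class of VC dimension $v$, the expected uniform deviation between $P_m$ and $P$ is at most $C\sqrt{v/m}$ [20, Section 8.3]. By Markov's inequality, with probability at least $1/2$,
$$\sup_{E\in\mathcal Q}|P_m(E)-P(E)|\le\alpha:=C_1d/\sqrt m, \tag{1}$$
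where $C_1$ is absolute. Fix a code satisfying both part 1 and Eq (1).

*The Gaussian prior.* It suffices to treat a deterministic procedure, which may depend on the code. Let $p_z(r)$ be the density of its observations $r\in\mathbb R^N$ when the parameter is $gz$. Put $\bar p=\int p_z\,dP(z)$.

Draw $Z\sim P$ and $r\sim p_Z$, and let $\iota=\ln(p_Z(r)/\bar p(r))$. At every step, the posterior of $Z$ is Gaussian with covariance at most $\mathbf I/(2d)$. The chain rule for mutual information gives
$$\mathbb E\iota\le\frac N2\ln\Big(1+\frac{g^2}{2d}\Big)\le\frac{\ln m}{16}.$$
Also, $\mathbb E\max\{-\iota,0\}\le\mathbb Ee^{-\iota}=1$. With $\lambda=m^{1/4}$, Markov's inequality applied to $\max\{\iota,0\}$ yields
$$\Pr[\iota>\ln\lambda]\le\frac14+\frac4{\ln m}. \tag{2}$$

*Transfer to the code.* Fixing $r$ fixes all the queries. Thus $\ln p_z(r)$ is a polynomial of degree at most two in $z$, and $\{z:p_z(r)>w\}\in\mathcal Q$ for every $w>0$. Integrating Eq (1) over $0<w<\lambda\bar p(r)$ gives
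$$\frac1m\sum_i\min\{p_{z_i}(r),\lambda\bar p(r)\}\ge\int\min\{p_z(r),\lambda\bar p(r)\}\,dP(z)-\alpha\lambda\bar p(r).$$
Integrating over $r$, we obtain
$$\frac1m\sum_i\int\min\{p_{z_i},\lambda\bar p\}\ge\Pr[\iota\le\ln\lambda]-\alpha\lambda. \tag{3}$$

Let $E_i$ be the set of observations on which the procedure outputs $i$. These sets are disjoint, and
$$\int_{E_i}p_{z_i}\le\lambda\int_{E_i}\bar p+1-\int\min\{p_{z_i},\lambda\bar p\}.$$
Average over $i$ and use Eqs (2) and (3). The success probability is at most
$$m^{-3/4}+\frac14+\frac4{\ln m}+C_1d\,m^{-1/4}.$$
Since $m\ge d^{C_0}$ and $d\ge2$, this is at most $1/2$ when $C_0$ is large enough. □

**Proof of Lemma 2.** Assume $V_g$ is nonempty, and fix a witness $v_x$ for each $x\in V_g$. Join distinct $x,y\in V_g$ if $|y^\top v_x|>\Delta$ or $|x^\top v_y|>\Delta$. Each $x$ is one of its own witness's exceptions, so the graph has at most $(s-1)|V_g|$ edges. By Turán's theorem it has an independent set $U$ of size $u\ge|V_g|/(2s-1)$.

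The matrix $(y^\top v_x/x^\top v_x)_{x,y\in U}$ has rank at most $d$, unit diagonal, and other entries at most $\epsilon$ in absolute value. We now follow Alon [1]. Let $k=\lceil12d\epsilon^2\rceil$, and raise each entry to the power $k$. The resulting matrix $M$ has rank at most $\rho=\binom{d+k-1}k\le d^k$. Therefore
$$u^2=(\operatorname{tr}M)^2\le\rho\|M\|_F^2\le\rho\,(u+u^2\epsilon^{2k}).$$
Moreover,
$$\rho\epsilon^{2k}\le\big(e\epsilon^2(1+d/k)\big)^k\le\big(e(\tfrac1{16}+\tfrac1{12})\big)^k\le\tfrac12.$$
Hence $u\le2\rho\le2d^k$. □

**Proof of Lemma 3.** If $\gamma>1/2$, then $\kappa H>2N$, and the claimed bound exceeds the trivial bound $2N$. So assume $\gamma\le1/2$.

Fix a round and a policy, and condition on the past. Put $a=\eta\,\pi_t^\top\Sigma_t^+x_t$ and $u=x_t^\top\theta_{j(t)}$. The choice of $\omega_t$ gives $|a|\le\eta\kappa/\gamma=1$. Since $|u|\le1$ and $e^y\le1+y+y^2$ for $y\le3/2$,
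$$\mathbb E[e^{ar_t}\mid x_t]=e^{au+a^2/2}\le1+au+3a^2.$$
Averaging over $x_t$ gives $\mathbb E[au]=\eta\,\pi_t^\top\theta_{j(t)}$ and $\mathbb E[a^2]=\eta^2\pi_t^\top\Sigma_t^+\pi_t$. Also, $\mathbb E_{x\sim w_t}x^\top\Sigma_t^+x\le\kappa/(1-\gamma)\le2\kappa$.

Let $W=\int\exp(\eta\sum_t\pi_t^\top\hat\theta_t)\,d\mu(\pi)$. Applying $\ln y\le y-1$ to the ratio of total weights in each round gives
$$\mathbb E\ln W\le\eta\,\mathbb E\sum_t\mathbb E_{x\sim w_t}x^\top\theta_{j(t)}+6\eta^2\kappa N.$$
The estimates are unbiased on $\operatorname{span}\mathcal A_t$. The variational formula for relative entropy therefore gives
$$\mathbb E\ln W\ge\eta\sum_t\mathbb E_{\pi\sim\nu}\,\pi_t^\top\theta_{j(t)}-H.$$
Playing $p_t$ instead of $w_t$ costs at most $2\gamma$ per round. The total is at most $H/\eta+8\eta\kappa N\le6\sqrt{\kappa NH}$. □

We also use the following classical bound [2].

**Fact.** *Suppose one of $K\ge2$ arms, chosen uniformly, has mean $g$ and the others have mean $0$, with unit Gaussian noise. If $Ng^2\le K/4$, the expected regret over $N$ rounds is at least $Ng/4$.*

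To verify it, let $N_i$ count the pulls of arm $i$, and let $\mathbb E_0$ refer to all means being zero. Pinsker's inequality gives $\mathbb E_iN_i\le\mathbb E_0N_i+\frac{Ng}2\sqrt{\mathbb E_0N_i}$. The average over $i$ is at most $N/K+\frac{Ng}2\sqrt{N/K}\le3N/4$.

### 5.2 Proof of Theorem 1

**Lower bound.** Use $\Gamma$ periods of length $S$, adding the leftover rounds to the last one. We count regret only in the first $S$ rounds of each period.

First suppose $h\ge512C_0\ln d$, and let $m=\lfloor e^{h/256}\rfloor$. Then $m\le n$ and
$$C_0\ln d\le h/512\le\ln m\le d/256.$$
Take the pool from Lemma 1. Put $g=\frac12\sqrt{d\ln m/S}\le1$ and $\theta_j=gz_{I_j}$, where the $I_j$ are independent and uniform.

Every such environment belongs to $\mathcal P(n,s,\Delta)$. If $\ln s\ge h/2$, the whole pool has at most $s$ arms. Otherwise $\Delta\sqrt{T/\Gamma}\ge h/2$. Between periods $i$ and $j$, every arm other than $z_{I_i}$ and $z_{I_j}$ then moves by at most
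$$2g\cdot2\sqrt{\frac{\ln m}d}=\frac{2\ln m}{\sqrt S}\le\frac h{128}\sqrt{\frac{2\Gamma}T}\le\Delta.$$

Observations from earlier periods are independent of $I_j$. By Lemma 1, in each counted round of period $j$ the learner selects $z_{I_j}$ with probability at most $1/2$. Every other arm is worse by at least $g(1/4-1/8)=g/8$. The average regret is therefore at least
$$\Gamma Sg/16\ge c\sqrt{d\Gamma Th}.$$

If $h<512C_0\ln d$, use the standard basis as the pool. Let $\theta_j$ be $\frac12\sqrt{d/S}$ times a uniformly random basis vector, independently for each period. At most two arms move between any two periods. The Fact gives regret at least $c\sqrt{d\Gamma T}\ge c'\sqrt{d\Gamma Th/\ln d}$.

A stationary environment has no sensitive arms. Repeating both constructions with one period of length $T$, and with $D$ in place of $h$, gives $c\sqrt{dTD/\ln d}$. The logarithm is again absent when $D\ge512C_0\ln d$. Taking the larger of the bounds for $h$ and $D$ proves the claim.

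**Upper bound.** Every nonempty subset of $\mathcal A$ contains a $1/T$-net of itself with at most $\min\{n,(3T)^d\}$ points. The logarithm of this size is at most $D\ln(3T)$. We apply Lemma 3 with $\kappa=d$, $N=T$, and the uniform prior on a finite policy set $\Pi$, taking $H$ to be the bound on $\ln|\Pi|$ given below.

If $h=D$, let $\Pi$ contain all sequences of arms from a net of $\mathcal A$ that have at most $\Gamma$ constant pieces. Then $\ln|\Pi|\le C\Gamma D\ln T$, and some policy has total regret at most $1$. This gives the bound.

Otherwise $h=\ln s+\Delta\sqrt{T/\Gamma}\le d$. Set
$$g=4\sqrt{d\Gamma h/T},\qquad\epsilon=\tfrac14\sqrt{h/d}.$$
Then $\epsilon\le1/4$ and $\epsilon g=h\sqrt{\Gamma/T}\ge\Delta$. Lemma 2 gives $|V_g|+1\le4s\,d^{1+h}$. Since $\ln2\le\ln s\le h$, we have $\ln(|V_g|+1)\le Ch\ln T$.

A policy now consists of three choices:

- a default arm $y$ from a net of $\mathcal A\setminus V_g$, or a fixed arbitrary arm if that set is empty;
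- a partition of $[T]$ into at most $\Gamma$ intervals;
- an arm of $V_g\cup\{y\}$ for each interval.

Thus $\ln|\Pi|\le C(D+\Gamma h)\ln T$.

Every nonvolatile arm $x$ satisfies $|x^\top(\theta_j-\theta_1)|\le g$, because otherwise $\theta_j-\theta_1$ or its negative would be a witness. Choose $y$ within $1/T$ of the best nonvolatile arm for $\theta_1$. Consider the policy that plays the optimal arm in each period where it is volatile, and plays $y$ otherwise. It loses at most $2g+1/T$ per round. By Lemma 3,
$$R(T)\le2gT+1+C\sqrt{dT(D+\Gamma h)\ln T}.$$
Since $gT=4\sqrt{d\Gamma hT}$, the proof is complete. □

### 5.3 Proof of Theorem 2

**Lower bound.** Use the same periods as above. Fix an integer $1\le b\le d/K$, and put
$$\delta=\Delta\sqrt{\frac d{40\ln T}},\qquad g^2=\min\Big\{\frac{bK}{4S},\frac{\delta^2}b\Big\}.$$
For each period $j$, independently draw a uniformly random orthonormal family $(x_{j,i,a})_{i\le b,\,a\le K}$. Offer each menu $\{x_{j,i,a}:a\le K\}$ for $N=\lfloor S/b\rfloor$ rounds of that period. All remaining rounds offer only the zero vector. With independent uniform indices $I_{j,i}\in[K]$, set
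$$\theta_j=g\sum_{i\le b}x_{j,i,I_{j,i}}.$$
Then $\|\theta_j\|^2=g^2b\le d^2/(4S)\le1$.

Given all the menus, each one is an independent instance of the Fact, and $Ng^2\le K/4$. The average regret is at least $\Gamma bNg/4\ge gT/16$.

We next check membership in the class. An item $x$ of a period other than $j$ is uniform on the sphere and independent of $\theta_j$. The spherical cap bound gives $\Pr[|x^\top\theta_j|>u\|\theta_j\|]\le2e^{-du^2/2}$. Take $u=\sqrt{10\ln T/d}$, so that $u\|\theta_j\|\le u\delta=\Delta/2$.

There are at most $d\Gamma^2\le T^2$ pairs of an item and a period. So, except with probability $2T^{-3}\le1/32$, every item has mean at most $\Delta/2$ in absolute value outside its own period. On this event, only items of periods $j$ and $j'$ can be sensitive between those periods. They occupy at most $2S\le qT$ rounds, so the environment belongs to $\mathcal M(K,q,\Delta)$.

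Regret never exceeds $gT$. Removing the exceptional event therefore leaves an environment in the class with regret at least $gT/32$.

It remains to choose $b$. Let $b^*=2\delta\sqrt{S/K}$. If $b^*<1$, take $b=1$, which gives $g=\delta$. Otherwise take $b=\lfloor\min\{b^*,d/K\}\rfloor$, which gives
$$g^2=\frac{bK}{4S}\ge\min\Big\{\frac\delta4\sqrt{\frac KS},\ \frac d{8S}\Big\}.$$
In both cases, $gT\ge c\min\{\Psi/\sqrt{\ln T},\sqrt{d\Gamma T}\}$.

Finally, use the same construction with one period of length $T$, $b=\lfloor d/K\rfloor$ and $g^2=bK/(4T)$. It has no sensitive arms and gives the term $c\sqrt{dT}$.

**Upper bound.** The learner maintains lists $B_1,\dots,B_T$ of arms, initially empty. For a list $B$, put $G_B=T^{-2}\mathbf I+\sum_{y\in B}yy^\top$. Say that $B$ *covers* $x$ if $x^\top G_B^{-1}x\le1$.

*Step 1: assigning rounds to levels.* In round $t$, find the first list $B_{k_t}$ that fails to cover some candidate, and append one such candidate to it. If no list fails, an empty list covers all the candidates. They then have norm at most $1/T$, and any choice loses at most $2/T$.

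Each insertion at least doubles $\det G_B$, which can grow by a factor of at most $(1+T^3)^d$. Every list therefore has length at most
$$L=\lfloor d\log_2(1+T^3)\rfloor\le Cd\ln T.$$
Play arbitrarily in the at most $L$ rounds with $k_t=1$. Assign each remaining round to the level $\ell\ge0$ for which $2^\ell<k_t\le2^{\ell+1}$. There are $O(\ln T)$ levels, and level $\ell$ has at most $N_\ell=\min\{T,2^\ell L\}$ rounds.

These assignments depend only on the candidate sets. Each level runs its own ensemble with $\kappa=K$ and $N=N_\ell$. Fix a level for the next three steps.

*Step 2: changing coordinates.* In a round of level $\ell$, every list $B_k$ with $k\le2^\ell$ covers every candidate $x$. Write the current list as $y_1,y_2,\dots$, and put $G=G_{B_k}$. Let $\phi=\phi_{t,k}(x)\in\mathbb R^L$ have entries $y_i^\top G^{-1}x$, padded with zeros. Then
$$x=\sum_i\phi_iy_i+T^{-2}G^{-1}x,\qquad\|\phi\|^2+T^{-2}\|G^{-1}x\|^2=x^\top G^{-1}x\le1.$$
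Let $f_j^k\in[-1,1]^L$ contain the period-$j$ means of the arms in the final list $B_k$, again padded with zeros. It follows that
$$\|\phi\|\le1,\qquad|x^\top\theta_j-\phi^\top f_j^k|\le1/T. \tag{4}$$

Split $f_j^k-f_1^k=a_j^k+e_j^k$, where $a_j^k$ retains the entries exceeding $\Delta$ in absolute value. Then $\|e_j^k\|\le\sqrt L\,\Delta$. Each stored arm came from a different round, so $\sum_k\|a_j^k\|_0\le qT$ for every $j$. By averaging, some $k\le2^\ell$ satisfies
$$\sum_j\|a_j^k\|_0\le M_\ell:=\lfloor q\Gamma T2^{-\ell}\rfloor.$$
Fix this $k$ for the analysis, and write $e_j=e_j^k$.

*Step 3: describing the large moves.* Let $\mathcal G$ consist of the multiples of $1/(LT)$ in $[-2,2]$. A *sketch* specifies a list index at most $2^\ell$, a base vector in $\mathcal G^L$, and $M_\ell$ patches. A patch specifies a coordinate, an interval of rounds, and a value in $\mathcal G$, possibly zero. The sketch's vector $\hat f_t$ is its base vector plus all patches active at time $t$.

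The logarithm of the number of sketches is at most $C(L+M_\ell)\ln T$. Rounding $f_1^k$ and the $a_j^k$ to the grid gives a *correct sketch*. By Eq (4), it satisfies
$$\big|x^\top\theta_{j(t)}-\phi_{t,k}(x)^\top(\hat f_t+e_{j(t)})\big|\le3/T \tag{5}$$
for every candidate in every round of the level. We also have
$$N_\ell(L+M_\ell)\le LT(1+q\Gamma). \tag{6}$$

*Step 4: handling the small moves.* First suppose $\sqrt d\,\Delta T\le\sqrt{K\Gamma T}$, so that $\Psi=\sqrt d\,\Delta T$. Use the uniform prior on sketches. Each sketch recommends a maximizer of $\phi^\top\hat f_t$, computing $\phi$ from its own list.

By Eq (5), the correct sketch loses at most $6/T+2\sqrt L\,\Delta$ per round. Lemma 3 and Eq (6) bound the regret of the level by
$$C\Big(\sqrt{KdT(1+q\Gamma)}+\Psi\Big)\ln T. \tag{7}$$

Now suppose $\sqrt d\,\Delta T>\sqrt{K\Gamma T}$. Then
$$\Psi^2=\sqrt d\,\Delta T\cdot\sqrt{K\Gamma T},\qquad\Psi\ge\sqrt{K\Gamma T}.$$
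Put $\sigma=\Psi/T$. A policy consists of a sketch, a partition of $[T]$ into $\Gamma$ possibly empty intervals, and vectors $\xi_1,\dots,\xi_\Gamma\in\mathbb R^L$. In interval $j$ it recommends a maximizer of $\phi^\top(\hat f_t+\xi_j)$. The prior is uniform on sketches and partitions, with independent $\xi_j\sim N(0,\sigma^2\mathbf I)$.

Let $\nu$ select the correct sketch and the true partition, with independent $\xi_j\sim N(e_j,\sigma^2\mathbf I)$. Set $e_j=0$ for empty intervals. Then
$$\mathrm{KL}(\nu\|\mu)\le H:=C(L+M_\ell+\Gamma)\ln T+\frac{\Gamma L\Delta^2}{2\sigma^2}.$$
Under $\nu$, each $\phi^\top(\xi_j-e_j)$ is centered Gaussian with variance at most $\sigma^2$. The expected maximum of their absolute values over $K$ candidates is at most $\sigma\sqrt{2\ln(2K)}$. By Eq (5), the expected total loss of $\nu$ on this level is at most $6+2\Psi\sqrt{2\ln(2K)}$.

Furthermore, $K\Gamma T\le\Psi^2$ and $KT\cdot\Gamma L\Delta^2/\sigma^2=(L/d)\Psi^2$. Together with Eq (6), these give
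$$KN_\ell H\le C\big(KdT(1+q\Gamma)+\Psi^2\big)\ln^2T.$$
Lemma 3 again yields the bound in Eq (7).

Summing over the levels, and adding at most $2L+2$ for the rounds played arbitrarily, proves the theorem. □
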